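# The $L^1$-Potts functional for halo-free reconstruction of blurred images

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, $L^1$-Potts minimization recovers a step function from mildly blurred data without knowledge of the kernel. We determine what remains of this property in dimension $d\ge2$. For every piecewise constant image with Lipschitz cells, every minimizer takes exactly the gray values of the original, provided the Potts parameter is small and exceeds a fixed multiple of the blur width. This holds at arbitrary corners and junctions and under additional impulsive noise. It fails for color images. Smooth edges are located up to an error quadratic in the blur width. Finally, we classify the images that are recovered with no error at all. For symmetric kernels, these are the stripe patterns. For radial kernels, the same is true in the plane, while in three dimensions the helicoid is the only further example.

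## 1. Introduction

This article is concerned with the multivariate $L^1$-Potts functional
$$P_\gamma(u)=\gamma\,J(u)+\|u-f\|_1. \tag{1.1}$$
Here $u$ is a piecewise constant function of $d\ge2$ variables and $J(u)$ is the $(d-1)$-dimensional measure of its jump set. Neither the values of $u$ nor their number are prescribed.

Existence of minimizers goes back to Congedo and Tamanini [4], and finiteness of the optimal partitions to Massari and Tamanini [10]; see also [7, 13]. For $d=1$, Weinmann, Storath and Demaret [14, Section 4] discovered a blind deconvolution property. If $g$ is a step function and $K$ a narrow symmetric kernel, then $g$ is the unique minimizer for the data $f=K*g$, for a whole interval of parameters $\gamma$.

We ask what this functional recovers from a blurred *image*. A familiar defect of Potts segmentation is the halo, that is, additional segments of intermediate gray along blurred edges. In [12] it is avoided numerically by building the known blur into the data term.

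The closest recovery theorems we know of use more information about the data. Chan and Esedoḡlu [2] prove exact recovery of smooth binary shapes by $L^1$-TV minimization when there is no blur. Choksi and van Gennip [3] recover blurred one-dimensional bar codes whose two gray values are prescribed. De Castro, Duval and Petit [5] show that TV regularization finds the correct number of smooth shapes for a known operator under a nondegenerate source condition; there the intensities are recovered in the limit.

We obtain three results: (i) exact recovery of the gray values; (ii) second order accuracy for smooth edges; (iii) a classification of the images that are recovered exactly.

Result (i) is Theorem 3.3, our main theorem. It implies that, for a kernel of radius $\kappa$ and $C\kappa\le\gamma\le\gamma_0$, every minimizer has the same range as $g$. The difficulty lies at the junctions, where a minimizer may contain segments with no counterpart in $g$. The value on a segment is a median of the data. If the segment is half dark and half bright, this median is decided by the few blurred values in between. We show that such a near tie is never optimal: a deformation of size $\tau$ costs $O(\tau^2)$, and it tips the balance so that a change of gray value gains order $\tau$. For color images the conclusion is false (Example 3.7).

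Result (ii) is Theorem 4.2. Smooth edges move by $O(\gamma\kappa)$. For $\gamma$ proportional to $\kappa$, this is the square of the blur width.

Result (iii) is Theorem 5.3. The literal extension of the theorem of [14] holds only for images that depend on one coordinate. If the blur is isotropic, the helicoid is the one further solution in dimensions two and three.

## 2. Level sets of Potts minimizers

### 2.1. Basics

Until Section 5 we work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with data $0\le f\le1$. We write $|E|$ for Lebesgue measure and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. Standard facts on sets of finite perimeter can be found in [1, 8].

An integrable function $u$ is *piecewise constant* if it has at most countably many values and its level sets $A_i$ have finite total perimeter. We discard null level sets. With $J_u$ the jump set,
$$J(u)=\mathcal H(J_u)=\tfrac12\sum\nolimits_i\operatorname{Per}(A_i).$$
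Minimizers exist by the direct method, and truncation shows that their values lie in $[0,1]$. Changing the value on a level set does not increase $J$. Hence each value of a minimizer is a median of $f$ on the corresponding level set.

Magnifying by $1/\gamma$ turns $P_\gamma$ into a multiple of $P_1$ on the torus of side $1/\gamma$. We call this *rescaling*.

### 2.2. A uniform density estimate

We need that no level set of a minimizer is small on the scale $\gamma$, however many level sets there are. The next three lemmas follow the elimination and blow-up method of [7, 10, 13]. We include proofs because we need a uniform conclusion.

A *partition* of an open set $\Omega$ is a measurable map $p:\Omega\to\mathbb N$ such that $\mu_p=\frac12\sum_i|D\mathbf 1_{\{p=i\}}|$ is locally finite. Its level sets are its *phases*. It is *$\Lambda$-minimal* if
$$\mu_p(B)\le\mu_q(B)+\Lambda\,|\{p\ne q\}|$$
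for all partitions $q$ and balls $B$ with $\{p\ne q\}\Subset B\Subset\Omega$. Comparison with a constant gives
$$\mu_p(B)\le\mathcal H(\partial B)+\Lambda|B|. \tag{2.1}$$

**Lemma 2.1.** *Let $p_n$ be $\Lambda_n$-minimal partitions of a fixed ball, or of balls exhausting $\mathbb R^d$, with $\Lambda_n\to0$. After relabeling, a subsequence converges locally in measure to a $0$-minimal partition $p$, and $\mu_{p_n}\to\mu_p$ weakly.*

*Proof.* Label the phases by decreasing Gaussian measure. Then (2.1) and the compactness theorem for partitions [1, Theorem 4.19] give a convergent subsequence.

Let $\{q\ne p\}\Subset B_\rho$. By Fubini's theorem, after enlarging $\rho$ slightly and passing to a subsequence, $\mathcal H(\{p_n\ne p\}\cap\partial B_\rho)\to0$, and all partitions involved agree with their traces on $\partial B_\rho$. Replacing $p_n$ by $q$ in $B_\rho$ yields $\limsup\mu_{p_n}(B_\rho)\le\mu_q(B_\rho)$. Lower semicontinuity now gives minimality, and the choice $q=p$ gives convergence of the measures. ∎

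**Lemma 2.2.** *For each $N$ there is $\eta_N>0$ with the following property. Let $p$ be $\Lambda$-minimal in $B_r$ with $\Lambda r\le1$, and let $T$ be the complement of a union of at most $N$ phases. If $|T\cap B_r|\le\eta_Nr^d$, then $|T\cap B_{r/2}|=0$.*

*Proof.* Put $m(\rho)=|T\cap B_\rho|$. Assign $T\cap B_\rho$ to the one of the $N$ phases that shares the largest interface with it. For almost every $\rho$, minimality gives
$$\tfrac1N\operatorname{Per}(T;B_\rho)\le m'+\Lambda m.$$
By the isoperimetric inequality, $c_d\,m^{1-1/d}\le(N+1)m'+N\Lambda m$. For small $\eta_N$, the last term is at most half of the left side. Thus $(m^{1/d})'\ge c_d/(2d(N+1))$ wherever $m>0$. If $m(r/2)>0$, integration contradicts $m(r)\le\eta_Nr^d$ for small $\eta_N$. ∎

**Lemma 2.3.** *A $0$-minimal partition has locally finitely many phases.*

*Proof.* Call a point *bad* if each of its neighborhoods meets infinitely many phases in positive measure. By Lemma 2.1, the magnifications of a $0$-minimal partition about a point subconverge to a $0$-minimal partition $q$ of $\mathbb R^d$. The interfaces are stationary for area, so the monotonicity formula shows that the interface normal of $q$ satisfies $y\cdot\nu(y)=0$ for $\mu_q$-almost every $y$. Hence all phases of $q$ are cones. If the point is bad, then $q$ has infinitely many phases by Lemma 2.2.

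Suppose a bad point exists. Among the conical $0$-minimal partitions with infinitely many phases, choose one that is translation invariant along a subspace $L$ of largest dimension. Clearly $L\ne\mathbb R^d$. Every phase meets every neighborhood of the unit sphere of $L^\perp$ in positive measure. By compactness, this sphere contains a bad point $x$. A blow-up at $x$ is conical, has infinitely many phases, and is invariant along $L+\mathbb Rx$. This contradicts the choice of $L$. ∎

**Lemma 2.4.** *There is $\theta=\theta(d)>0$ with the following property. Let $u$ minimize $P_1$ on a torus of side at least $4$. If a level set $A$ of $u$ has density one at $x$, then*
$$|A\cap B_r(x)|\ge\theta r^d\qquad\text{for }0<r\le1.$$

*Proof.* Since $0\le u\le 1$, the level sets of $u$ form a $1$-minimal partition of every unit ball. If the claim fails, there are examples with $|A_n\cap B_{r_n}(x_n)|\le n^{-d-1}r_n^d$. Magnify $B_{r_n/n}(x_n)$ to $B_1$. We obtain $\frac1n$-minimal partitions $p_n$ with a phase $A_n$ that has volume at most $1/n$ and density one at the origin.

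By Lemmas 2.1 and 2.3, we may assume $p_n\to p$, where $p\le N$ on $B_{1/2}$ for some $N$. The volume of $T_n=A_n\cup\{p_n>N\}$ in $B_{1/2}$ tends to zero. Lemma 2.2 gives $|T_n\cap B_{1/4}|=0$ for large $n$, a contradiction. ∎

## 3. Exact recovery of the gray values

In this section and the next, the image $g$ is of the following kind.

**Assumption 3.1.** There are finitely many disjoint Lipschitz domains whose closures cover $\mathbb T^d$. The nonconstant function $g:\mathbb T^d\to[0,1]$ is constant on each of them.

Let $V$ be the set of these values and $h$ the smallest distance between two elements of $V$. Let $S$ be the union of the boundaries, and put $S_s=\{x:\operatorname{dist}(x,S)\le s\}$. We use two standard properties of Lipschitz domains. There are $C_S\ge1$ and $\alpha,\ell>0$ such that
$$|S_s\cap B_\rho(x)|\le C_S\,s\,\rho^{d-1}\qquad(0<s\le\rho\le\ell), \tag{3.1}$$
and such that for every $y\notin S$ there is a unit vector $e$ with
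$$B_{\alpha\lambda}(y+\lambda e)\cap S=\emptyset\qquad(0<\lambda\le\ell). \tag{3.2}$$

### 3.1. Enlarging a level set

Where the data are nearly constant, a level set can gain volume at quadratic cost.

**Lemma 3.2.** *Let $W\subset\mathbb R^d$ be bounded, open and connected, and let $\beta>0$. There are $c,C,\tau_0>0$ with the following property. Let $u$ minimize $P_1$ on a sufficiently large torus, let $W'$ be a congruent copy of $W$, and let $A$ be a level set of $u$ with*
$$|W'\cap A|\ge\beta,\qquad|W'\setminus A|\ge\beta.$$
*For $0<\tau\le\tau_0$ there is a diffeomorphism $\Phi$, equal to the identity outside a compact subset of $W'$, such that $|\Phi(A)|\ge|A|+c\tau$ and, for every $b\in[0,1]$,*
$$P_1(u\circ\Phi^{-1})\le P_1(u)+C\tau^2+4\int_{W'}|f-b|.$$

*Proof.* Identify $W'$ with $W$. By (2.1), $\mathcal H(J_u\cap W)\le C_W$. The sets $E\subset W$ with $\operatorname{Per}(E;W)\le C_W$ and $|E|,|W\setminus E|\ge\beta$ form a compact family in $L^1(W)$. On this family, consider
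$$E\mapsto\sup\Big\{\int_E\operatorname{div}X:\ X\in C_c^\infty(W;\mathbb R^d),\ \|DX\|_\infty\le1\Big\}.$$
This function is lower semicontinuous, and it is positive because $W$ is connected. So it has a positive minimum, which we call $3c$. Choose such an $X$ with $\int_A\operatorname{div}X\ge2c$, and put $\Phi_\tau=\mathrm{id}+\tau X$. For small $\tau>0$,
$$|\Phi_\tau(A)|=|A|+\tau\int_A\operatorname{div}X+O(\tau^2)\ge|A|+c\tau.$$

By the area formula, the function
$$e(\tau)=\mathcal H\big(\Phi_\tau(J_u\cap W)\big)+\int_W|u-b|\det D\Phi_\tau$$
satisfies $|e''|\le C$ for $|\tau|\le\frac12$. The quantity $\Delta(\tau)=P_1(u\circ\Phi_\tau^{-1})-P_1(u)$ differs from $e(\tau)-e(0)$ by at most $2\int_W|f-b|$. Minimality gives $\Delta(-\tau)\ge0$, and so
$$\Delta(\tau)\le\Delta(\tau)+\Delta(-\tau)\le C\tau^2+4\int_W|f-b|.\qquad∎$$

We also record a form of Gronwall's inequality. If $m$ is absolutely continuous on $[1,L]$, $\lambda>0$ and $\zeta\ge0$, then
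$$\lambda m\le m'+\zeta\ \text{ a.e.}\quad\Longrightarrow\quad m(1)\le e^{-\lambda(L-1)}m(L)+\zeta/\lambda. \tag{3.3}$$

### 3.2. Theorem on the gray values

The data need not arise from a convolution. It suffices that they are close to $g$ outside a set that is sparse on the scale $\gamma$.

**Theorem 3.3.** *Let $g$ satisfy Assumption 3.1. There are $\varepsilon,\gamma_0,R>0$, depending only on $g$, with the following property. Let $0<\gamma\le\gamma_0$ and $0\le\delta\le\varepsilon$, and suppose that*
$$\big|\{|f-g|>\delta\}\cap B_\gamma(x)\big|\le\varepsilon\gamma^d\qquad\text{for all }x. \tag{3.4}$$
*Then every minimizer $u$ of $P_\gamma$ satisfies*

*(a) $\operatorname{dist}(u,V)\le\delta$ almost everywhere;*

*(b) $|u-g|\le\delta$ almost everywhere outside $S_{R\gamma}$.*

*In particular, if $\delta=0$, the set of values of $u$ is exactly $V$.*

*Proof.* We rescale. The set $Z=\{|f-g|>\delta\}$ then has measure at most $\varepsilon$ in each unit ball, and (3.1), (3.2) hold with $\ell/\gamma$ in place of $\ell$. We take $\varepsilon\le h/4$. We take $\gamma_0$ so small that all lengths chosen below are small compared with $1/\gamma$ and $\ell/\gamma$. Constants $c,C$ do not depend on $\varepsilon,\delta,\gamma$ or $f$.

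Suppose that $u$ has a value $t$ with $\operatorname{dist}(t,V)>\delta$. Let $A$ be the set of density points of $\{u=t\}$, and let $a\in V$ be nearest to $t$. Replacing $u,f,g$ by $1-u,1-f,1-g$ if necessary, we may assume $t>a$. Every element of $V$ larger than $a$ is then at least $t+h/2$. Since $t-\delta>a$, we have outside $Z\cup S$
$$f\ge t\quad\Longrightarrow\quad g\ge t+\tfrac h2\quad\Longrightarrow\quad f\ge t+\tfrac h4. \tag{3.5}$$

*Step 1: a substantial part of $A$ lies inside brighter cells.* Choose a maximal $1$-separated subset of $A$, and let $M\ge1$ be its cardinality. The unit balls about its points cover $A$, and the balls of radius $\frac12$ are disjoint. With $\eta=2^{-d-3}\theta$, Lemma 2.4 and (3.4) give
$$|A|\ge8\eta M,\qquad|A\cap Z|\le\varepsilon M.$$
Fix $r\le1$ with $C_Sr\le\eta$, and assume $\varepsilon\le\eta$. Since $t$ is a median, $f\ge t$ on at least half of $A$. By (3.1), the set
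$$A'=(A\cap\{f\ge t\})\setminus(Z\cup S_r)$$
has measure at least $2\eta M$.

Put $R_0=8d/h$ and, for a fixed unit vector $e$,
$$W=B_r(0)\cup\bigcup_{0<\lambda\le R_0/\alpha}B_{\alpha\lambda}(\lambda e).$$
This connected open set lies in some ball $B_D(0)$. Choose a maximal $2D$-separated set $y_1,\dots,y_n$ in $A'$. Then $n|B_{2D}|\ge2\eta M$, so that $n\ge1$ and
$$|A\cap Z|\le C\varepsilon n. \tag{3.6}$$
By (3.2), there are copies $W_k$ of $W$, based at $y_k$, that do not meet $S$. They are pairwise disjoint. On $W_k$ the image $g$ is a constant $b_k$, and $b_k\ge t+h/2$ by (3.5). Moreover,
$$|Z\cap W_k|+\int_{W_k}|f-b_k|\le C\varepsilon. \tag{3.7}$$

*Step 2: enlarging $A$.* Lemma 2.4 gives $|A\cap W_k|\ge\theta r^d$. The set $W_k$ contains a ball $B$ of radius $R_0$, for which $\mathcal H(\partial B)=\frac h8|B|$. Comparing $u$ with the function that equals $b_k$ on $B$, we get
$$\tfrac h2|A\cap B|\le\int_B|u-b_k|\le\tfrac h8|B|+2\int_B|f-b_k|\le\tfrac h4|B|$$
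for small $\varepsilon$. Thus $|W_k\setminus A|\ge|B|/2$.

We can therefore apply Lemma 3.2 in all $W_k$ simultaneously, with constants independent of $\varepsilon$. The resulting function $\tilde u$ and its level set $\tilde A=\{\tilde u=t\}$ satisfy
$$P_1(\tilde u)\le P_1(u)+Cn(\tau^2+\varepsilon),\qquad|\tilde A\cap W_k|\ge|A\cap W_k|+c\tau. \tag{3.8}$$

*Step 3: changing the gray value.* Let $v$ arise from $\tilde u$ by raising the value on $\tilde A$ to $t+h/4$. Then $J(v)\le J(\tilde u)$, and the data term changes by $\int_{\tilde A}\psi$, where
$$\psi=|t+\tfrac h4-f|-|t-f|.$$
We have $|\psi|\le h/4$. By (3.5), $\psi=-h/4$ almost everywhere on $\{f\ge t\}\setminus Z$ and on each $W_k\setminus Z$. The median property therefore gives
$$\int_A\psi\le\tfrac h2|A\cap Z|,$$
and (3.8) gives
$$\int_{\tilde A}\psi-\int_A\psi\le\sum_{k=1}^n\Big(-\tfrac h4c\tau+\tfrac h2|Z\cap W_k|\Big).$$
Together with (3.6)–(3.8), these yield
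$$P_1(v)-P_1(u)\le n\Big(C\tau^2-\tfrac h4c\tau+C\varepsilon\Big).$$
Choosing first $\tau$ and then $\varepsilon$ small makes the right side negative. This contradiction proves (a).

*Step 4: proof of (b).* Let $x\notin S_R$, so that $g$ equals a constant $b$ on $B_R(x)$. Put $T=\{|u-b|>\delta\}$ and $m(\rho)=|T\cap B_\rho(x)|$. By (a),
$$|u-f|-|b-f|\ge h-3\delta\ge h/4\qquad\text{on }T\setminus Z.$$
Setting $u$ equal to $b$ on $T\cap B_\rho(x)$ increases $J$ by at most $m'(\rho)$, for almost every $\rho<R$. Hence $\frac h4m\le m'+2|Z\cap B_R(x)|$, and (3.3) gives
$$m(1)\le e^{-h(R-1)/4}|B_R|+\tfrac8h|Z\cap B_R(x)|.$$
Choose $R$ large and then decrease $\varepsilon$, so that $m(1)<\theta$. By Lemma 2.4, $x$ is not a density point of any level set contained in $T$. Almost every point is a density point of its own level set, so (b) follows.

For small $\gamma_0$, every cell has a part of positive measure where (b) applies. This gives the last assertion. ∎

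**Corollary 3.4.** *Let $K$ be a probability density, $\gamma\le\gamma_0$ and $C_0=2C_S/\varepsilon$. Suppose that $f=K*g$ outside a set of destroyed data, which has measure at most $\varepsilon\gamma^d/2$ in each ball of radius $\gamma$. If*
$$\delta:=\int_{|z|>\gamma/C_0}K\le\varepsilon,$$
*then (a) and (b) hold. In particular, if $K$ is supported in $\overline B_\kappa$ and $C_0\kappa\le\gamma\le\gamma_0$, every minimizer takes exactly the values of $g$.*

*Proof.* We have $|K*g-g|\le\delta$ outside $S_{\gamma/C_0}$. Hence (3.1) implies (3.4). ∎

No symmetry of $K$ is needed. For a Gaussian of standard deviation $\sigma\ll\gamma$, the gray values are correct up to $Ce^{-c\gamma^2/\sigma^2}$.

### 3.3. Limits of the gray value theorem

The lower bound on $\gamma$, the $L^1$ data term and the scalar range all matter. In the first two examples, $K$ is the normalized indicator function of $B_\kappa$, with $\kappa$ small.

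**Example 3.5.** For every $g$, a bound $\gamma\ge c\kappa$ is necessary. The function $f=K*g$ is $(C/\kappa)$-Lipschitz and attains the midpoint $t$ of two consecutive elements of $V$. So $|f-t|\le h/8$ on a ball $B$ of radius proportional to $\kappa$. Replacing a $V$-valued function by $t$ on $B$ gains at least $\frac h4|B|-\gamma\mathcal H(\partial B)$. This is positive for $\gamma<c\kappa$.

**Example 3.6.** Let $V=\{0,1\}$ and use the data term $\|u-K*g\|_2^2$. Each value of a minimizer is then the mean of $K*g$ on its level set. Hence the values $0$ and $1$ occur only where $K*g$ equals $0$ or $1$. For every $\gamma$, the blurred zone carries false gray values.

**Example 3.7.** Let $d=2$ and take as colors $V=\{1,\omega,\omega^2\}\subset\mathbb C$, where $\omega=e^{2\pi i/3}$, with the Euclidean distance. Divide a disc into $3n$ equal sectors. Let $g_n=\omega^j$ on the $j$th sector and $g_n=1$ outside the disc. We claim that, for large $n$, no minimizer is $V$-valued once $\gamma$ and $\kappa/\gamma$ are small.

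After rescaling, let $B$ be the concentric disc of radius $14$. Take $\kappa/\gamma$ so small that $\int_B|K*g_n-g_n|\le1/n$. If $u_n$ is a $V$-valued minimizer, comparison with the color $0$ on $B$ gives
$$\mathcal H(J_{u_n}\cap B)+\int_B|u_n-g_n|\le\mathcal H(\partial B)+|B|+\tfrac1n=\tfrac87|B|+\tfrac1n.$$
If this happens for infinitely many $n$, a subsequence of $u_n$ converges in $L^1(B)$. The indicator functions of $\{g_n=\omega^j\}$ converge weakly to $\frac13$. Therefore $\int_B|u_n-g_n|\to\frac2{\sqrt3}|B|>\frac87|B|$, a contradiction.

## 4. Location of smooth edges

Theorem 3.3 locates the edges up to $R\gamma$, which is no better than the blur width. We now improve this where the edge is smooth.

Let $f=K*g$, where $K$ is a probability density supported in $\overline B_\kappa$ with $K(-z)=K(z)$ and
$$\int_{\{0<z\cdot e<s\}}K\ge c_0\,\frac s\kappa\qquad(|e|=1,\ 0\le s\le\kappa). \tag{4.1}$$
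Integration over spheres shows that every radial kernel satisfies (4.1), with $c_0>0$ depending only on $d$.

Suppose that near $x_0$ the set $S$ is a $C^2$ hypersurface separating values $a<b$. Let $\sigma$ be the signed distance to $S$, positive where $g=b$. Fix $\rho\le1/8$ such that this description holds on $B_{4\rho}(x_0)$ and $\sigma$ has bounded second derivatives there.

**Lemma 4.1.** *If $\gamma$ and $\kappa/\gamma$ are small enough, every minimizer $u$ takes only the values $a$ and $b$ in $B_{3\rho}(x_0)$.*

*Proof.* Suppose that $x\in B_{3\rho}(x_0)$ is a density point of another level set. By Corollary 3.4, $u$ is $V$-valued and $x\in S_{R\gamma}$. Rescale about the point of $S$ nearest to $x$, with the normal as last coordinate direction. Let $g_0=a$ for $y_d<0$ and $g_0=b$ for $y_d>0$. Put
$$Q_r=\{|y'|<r,\ |y_d|<R+2\},\qquad m(r)=|\{u\ne g_0\}\cap Q_r|.$$
Fix $L$ with $e^{-h(L-1)}|Q_L|<\theta/2$. For small $\gamma$ and $\kappa/\gamma$, we have $\zeta:=\int_{Q_L}|f-g_0|<h\theta/4$, and $u=g_0$ on $Q_L\cap\{|y_d|>R+1\}$.

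Thus $u$ jumps on almost every vertical segment of $Q_L$. Replacing $u$ by $g_0$ on $Q_r$ therefore increases $J$ by at most $m'(r)$, and minimality gives $hm\le m'+2\zeta$. By (3.3), $m(1)<\theta$. Since $B_1(x)\subset Q_1$, this contradicts Lemma 2.4. ∎

With only two values left, the usual barrier argument for prescribed curvature problems applies.

**Theorem 4.2.** *There is $C=C(g,x_0,\rho,c_0)$ such that, for $C\kappa\le\gamma\le1/C$, every minimizer of $P_\gamma$ equals $g$ almost everywhere in $B_\rho(x_0)\setminus S_{C\gamma\kappa}$.*

*Proof.* Fix $y\in B_\rho(x_0)$ and put $\varphi(x)=\sigma(x)-|x-y|^2$ on $B=B_{2\rho}(y)$. There $|\nabla\varphi|\ge\frac12$, so $\xi=\nabla\varphi/|\nabla\varphi|$ satisfies $|\operatorname{div}\xi|\le C_1$. For $\lambda>0$ let
$$E=\{u=a\},\qquad G=E\cap B\cap\{\varphi>\lambda\}.$$
By Theorem 3.3, $|x-y|^2<\sigma(x)\le R\gamma$ on $G$, so $G\Subset B$. For almost every $\lambda$, the divergence theorem for $\xi$ on $G$ gives
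$$\mathcal H(E\cap B\cap\{\varphi=\lambda\})\le\operatorname{Per}(E;B\cap\{\varphi>\lambda\})+C_1|G|.$$
By Lemma 4.1, changing $u$ to $b$ on $G$ thus increases $J$ by at most $C_1|G|$. Since $a\le f\le b$ there, minimality implies
$$\int_G(2f-a-b)\le C_1\gamma|G|. \tag{4.2}$$

By Taylor's formula, $g(x-z)=b$ whenever $|z|\le\kappa$ and $z\cdot\nabla\sigma(x)<\sigma(x)-C_2\kappa^2$. For $\lambda\ge C_2\kappa^2$, symmetry and (4.1) give
$$2f-a-b\ge2hc_0\min\{1,\ \lambda/\kappa-C_2\kappa\}\qquad\text{on }G.$$
If $C$ is large and $\frac12C\gamma\kappa<\lambda<C\gamma\kappa$, the right side exceeds $C_1\gamma$. Then (4.2) forces $|G|=0$. Letting $y$ run through a countable dense set, we obtain $u=b$ almost everywhere on $B_\rho(x_0)\cap\{\sigma>C\gamma\kappa\}$. The other side of $S$ is treated in the same way. ∎

## 5. Images that are recovered exactly

We now ask when the edges do not move at all. We work on $\mathbb R^d$. Let $g:\mathbb R^d\to[0,1]$ be nonconstant, with finitely many values and level sets of locally finite perimeter. We keep the notation $h$, and let $S$ be the support of $\mathcal H$ restricted to $J_g$. We call $g$ a *minimizer* if no change on a bounded set lowers $P_\gamma$, and a *strict* minimizer if every such change raises it.

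As in [14], a kernel is *admissible* if it is a compactly supported probability density, positive near the origin, with $K(-z)=K(z)$. We say that $g$ is *recovered* from a class of admissible kernels if there are $\gamma,\kappa>0$ such that $g$ is a minimizer for $f=K*g$, for every $K$ in the class supported in $\overline B_\kappa$.

We call $g$ a *stripe pattern* if $S$ consists of parallel hyperplanes whose mutual distances are bounded below. For $d=3$, we call $g$ *helicoidal* if $S$ is congruent to $\{x_1\sin\lambda x_3=x_2\cos\lambda x_3\}$ for some $\lambda\neq0$.

**Lemma 5.1.** *Let $g$ be recovered from the radial kernels. Then $g$ takes only two values near each point of $S$. The set $S$ is a smooth minimal hypersurface outside a closed set $\Sigma$ of dimension at most $d-8$, which is empty for $d\le7$. Whenever $g$ is a minimizer for $K*g$,*
$$K*g=\tfrac12(g^++g^-)\qquad\text{on }S\setminus\Sigma, \tag{5.1}$$
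*where $g^\pm$ are the values on the two sides.*

*Proof.* Since $f=K*g$ is continuous, the first variation along a compactly supported field $X$ gives [8, Chapter 17]
$$\gamma\int_{J_g}\operatorname{div}_{J_g}X\,d\mathcal H+\int_{J_g}\big(|g^--f|-|g^+-f|\big)X\cdot\nu\,d\mathcal H=0, \tag{5.2}$$
with $\nu$ pointing towards $g^+$. Let $K$ run through the normalized indicator functions of shrinking balls. Then $f\to\frac12(g^++g^-)$ on $J_g$, so the second integral tends to zero. Hence the first integral vanishes, that is, $J_g$ is stationary. Now (5.2) gives (5.1) almost everywhere on $J_g$, for every kernel in question.

Fix one such kernel. The function $f$ is continuous and $\frac12(g^++g^-)$ has finitely many values. So, in a small ball about $x\in S$, all jumps have the midpoint $f(x)$. There $|g-f(x)|$ has no jumps and is constant. Thus $g$ has two values in this ball.

Either level set $E$ satisfies $\operatorname{Per}(E)\le\operatorname{Per}(F)+\gamma^{-1}|E\triangle F|$ in this ball, for all compactly supported changes $F$. The boundary of such a set is a $C^{1,\alpha}$ hypersurface outside a set $\Sigma$ as stated [8, Theorem 21.8]. Being stationary, it is smooth and minimal. Continuity extends (5.1) to all of $S\setminus\Sigma$. ∎

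For the converse, we reduce to a weighted version of the one-dimensional problem of [14].

**Lemma 5.2.** *Let $g$ be a stripe pattern and $K$ admissible, or let $g$ be helicoidal and $K$ admissible and radial. There is $\rho=\rho(g)>0$ such that $g$ is a strict minimizer for $f=K*g$ whenever $K$ is supported in $\overline B_\kappa$ and $2\kappa<\gamma\le h\rho/8$.*

*Proof.* The set $S$ has bounded curvature and a tubular neighborhood of uniform width. Choose $\rho$ so that $(p,s)\mapsto p+s\nu(p)$, $|s|<\rho$, parametrizes such a neighborhood, and so that $S\cap B_\rho(p)$ is a $1$-Lipschitz graph over the tangent plane. The volume element is $w(s)=1-k^2s^2$, where $k=0$ for stripes and $\pm k$ are the principal curvatures for the helicoid. We also require $|k|\le1/(2\rho)$, so that $\frac34\le w\le1$. Note that $\kappa<\rho/16$.

Let $u$ be a competitor, truncated to $[0,1]$. Outside the tube, $g$ has no jumps and equals $f$. By slicing and the area formula, the energy of $u$ in the tube is at least the integral over $p\in S$ of
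$$F(v)=\gamma\sum_{s\in J_v}w(s)+\int_{-\rho}^{\rho}|v-f|\,w\,ds,\qquad v(s)=u(p+s\nu(p)),$$
with equality for $u=g$. It therefore suffices to show that $g$ is the unique minimizer of $F$ on each normal segment.

After subtracting a constant and choosing the orientation, $g=H\mathbf 1_{\{s>0\}}$ with $h\le H\le1$. We have $0\le f\le H$, and $f=g$ for $|s|\ge\kappa$. Also $f(-s)=H-f(s)$. For stripes this follows from the symmetry of $K$. For the helicoid, the half turn about the ruling through $p$ exchanges the two sides.

For stripes, positivity of $K$ near the origin gives $2f(s)>H$ for $s>0$. For the helicoid we claim
$$2f(s)-H\ge\frac{Hs}{4\rho}\qquad(0\le s<\rho). \tag{5.3}$$
Only $s\le\kappa$ needs proof. Let $\phi$ be the graph function, let $r\le\kappa$, and put $G(\omega)=\phi(r\omega')/r-\omega_3$ on the unit sphere. The bright part of the sphere of radius $r$ about $p+s\nu$ corresponds to $\{G<s/r\}$. The set $\{G<0\}$ has normalized measure $\frac12$, and $G$ is $2$-Lipschitz. By the spherical isoperimetric inequality, $\{G<s/r\}$ has measure at least
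$$\tfrac12+\tfrac12\sin\tfrac{s}{2\kappa}\ \ge\ \tfrac12+\tfrac s{8\kappa}.$$
Averaging over $r$ proves (5.3).

In both cases $|g-f|\le H/2$, so $F(g)\le\gamma+H\kappa<\frac3{16}H\rho$. We distinguish three cases.

- If $v$ has at least two jumps, then $F(v)\ge\frac32\gamma>\gamma+H\kappa$.
- If $v$ has no jump in $(-\rho/2,\rho/2)$, then $F(v)\ge\frac34H(\rho/2-\kappa)>\frac3{16}H\rho$.
- Otherwise $v$ has exactly one jump $z$, and by symmetry we may assume $0\le z<\rho/2$.

In the last case, $\{f=0\}$ carries more than half of the weight of $(-\rho,z)$, and $\{f=H\}$ carries more than half of the weight of $(z,\rho)$. So $0$ and $H$ are the unique optimal values. With these values,
$$F(v)-F(g)=\int_0^z(2f-H)\,w\,ds-\gamma k^2z^2.$$
For stripes this is positive unless $z=0$. For the helicoid, (5.3) bounds it below by $\frac{3Hz^2}{32\rho}-\frac{Hz^2}{32\rho}$, with the same conclusion. ∎

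The three-dimensional radial case uses two classical theorems. By Nitsche's solution of Cimmino's problem [11], a connected smooth surface in $\mathbb R^3$ that bisects the volume of all sufficiently small balls centered on it is part of a plane or of a helicoid; see [9] for related results. By the strong halfspace theorem [6], two disjoint, connected, properly immersed minimal surfaces in $\mathbb R^3$ are parallel planes.

**Theorem 5.3.**

*(a) For $d\ge2$, the images recovered from all admissible kernels are exactly the stripe patterns.*

*(b) For $d=2$, the images recovered from the radial kernels are exactly the stripe patterns.*

*(c) For $d=3$, the images recovered from the radial kernels are exactly the stripe patterns and the helicoidal images.*

*Proof.* Sufficiency is Lemma 5.2. For necessity we use Lemma 5.1.

(a) Near a point of $S\setminus\Sigma$, write $S$ as the graph of $\phi$ over its tangent plane. Let $K$ be the normalized indicator function of $rD\times(-r,r)$, where $D$ is a centered box with side lengths $l_i$ along the principal directions. For small $r$, (5.1) says that $\int_{rD}\phi=0$. Letting $r\to0$, we get $\sum_ik_il_i^2=0$, where $k_i$ are the principal curvatures. As the $l_i$ are arbitrary, all $k_i$ vanish.

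Each component of $S\setminus\Sigma$ is therefore open and closed in $\Pi\setminus\Sigma$, for some hyperplane $\Pi$. This set is connected because $\mathcal H^{d-2}(\Sigma)=0$. So $S$ is a locally finite union of hyperplanes. No two of them meet, since their intersection would lie in $\Sigma$.

(b) Here $S$ is a closed smooth curve system of zero curvature, hence a union of parallel lines.

(c) By (5.1), each component of $S$ bisects small balls. Being closed, it is a whole plane or helicoid. By the strong halfspace theorem, $S$ is a single helicoid or a union of parallel planes.

It remains to bound the width $\lambda$ of a stripe from below. Give the stripe the value of one of its neighbors inside a perpendicular cylinder of radius one. This removes a unit disc from the jump set, while the lateral surface and the data term cost $O(\lambda)$. Minimality thus bounds $\lambda$ from below. ∎

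In the plane, the obstruction is present for each single kernel. If (5.2) holds for two values of $\gamma$, both integrals vanish, and the proof of (b) goes through. So, for a fixed admissible kernel, a planar image other than a stripe pattern is a minimizer for at most one $\gamma$.

## 6. Conclusion and future research

In higher dimensions, the blind deconvolution property of the $L^1$-Potts functional splits into two parts. The gray values are recovered exactly, for any Lipschitz geometry and any sufficiently narrow kernel. Smooth edges are recovered to second order. They are recovered exactly for all symmetric kernels only if the image is a stripe pattern, with the helicoid as the one addition for radial kernels in dimensions two and three.

The constants in Theorem 3.3 come from compactness arguments, and explicit values would help in choosing $\gamma$. Lemma 3.2 uses the smoothness of the area integrand, so it does not cover the crystalline penalties that arise on pixel grids. We do not know whether these can produce false gray values at junctions. We have also left open the classification for radial kernels when $d\ge4$.
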